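# When Do Extra Embedding Dimensions Help? A Sharp Complemented Subspace Theorem in Finite Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

With a Euclidean or Mahalanobis co-regularizer, jointly learned multilingual embeddings never need rank larger than the number of labels. We prove a quantitative converse for all norms. If extra dimensions can reduce a co-regularizer on $\mathbb R^K$ by a factor of at most $\lambda$, then its distance to a Mahalanobis norm is $O(\lambda\min\{\lambda,\log K\})$. Equivalently, this bounds the Euclidean distance of any $K$-dimensional normed space whose subspaces are all $\lambda$-complemented. Thus the finite-dimensional Lindenstrauss–Tzafriri theorem holds with exponent 2, and with exponent 1 up to a logarithm of the dimension. We construct norms attaining the bound up to a constant when $\lambda\le \log K/(\log\log K)^2$, and up to a factor $O((\log\log K)^2)$ for all $\lambda\le K^{1/5}$.

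## 1 Introduction

Cross-lingual classifiers are often trained by pulling together the representations of parallel sentences. Ferreira et al. (2016) combined such a co-regularizer with a supervised loss and asked how the embedding dimension affects the result. They proved that, for Euclidean and Mahalanobis distances, dimensions beyond the number of labels are useless, and that this fails for the $\ell_1$ and $\ell_\infty$ distances. This leaves two questions. How much can extra dimensions gain for a given norm? And must a norm that gains little be close to a Mahalanobis norm?

As we will see, these questions are a form of the complemented subspace problem. Suppose every closed subspace of a Banach space is the range of a projection of norm at most $\lambda$, and let $d$ be its distance to a Hilbert space. Kakutani (1939) showed that $\lambda=1$ forces $d=1$ in dimension at least three. In infinite dimensions, Lindenstrauss and Tzafriri (1971) proved $d=O(\lambda^4)$, and Kadets and Mityagin (1973) improved this to $O(\lambda^2)$.

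Those proofs use arbitrarily large Euclidean subspaces, which a finite-dimensional space does not have. Figiel et al. (1977) obtained a polynomial bound in finite dimensions, and Tomczak-Jaegermann (1989, §29) obtained $O(\lambda^5)$. See Naor (2021, §2) for an account, and Kalton (2008) for further finite-dimensional and almost isometric results. To our knowledge, the exponent 2 has not previously been reached in finite dimensions.

In this paper, we prove that every real normed space of dimension $K\ge2$ satisfies
$$d\le C\lambda\min\{\lambda,\log K\}.$$
We also show that this is nearly the exact dependence on both parameters. The worst case is quadratic in $\lambda$ until $\lambda$ is roughly $\log K$, and linear afterwards. In particular, quadratic behavior requires dimension $\exp(\Omega(\lambda))$, and it occurs in dimension $\exp(O(\lambda\log^2\lambda))$.

## 2 Co-Regularization with an Arbitrary Norm

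Let $X=(\mathbb R^K,\|\cdot\|)$ be a normed space, with unit ball $B_X$ and dual $X^*$. We write $|\cdot|$ for the Euclidean norm and $B_2$ for its unit ball. Throughout, $c$ and $C$ denote positive absolute constants, whose values may change.

We follow the setting of Ferreira et al. (2016). The following are given:

1. A **parallel corpus** $\{(s^{(n)},t^{(n)})\}_{n=1}^N$, with sentences represented by word counts.
2. A **classifier matrix** $V\in\mathbb R^{K\times L}$ of rank $L$, where $L$ is the number of labels.

The rows of $P$ and $Q$ are the source and target word vectors, and the two classifiers are $PV$ and $QV$. Training minimizes a loss depending on $PV$ plus a multiple of
$$\mathcal R(P,Q)=\frac1N\sum_{n=1}^N\|P^\top s^{(n)}-Q^\top t^{(n)}\|.$$

**Gain from Extra Dimensions.** Call $(P',Q')$ a *compression* of $(P,Q)$ if $P'V=PV$, $Q'V=QV$, and the stacked matrix $[P';Q']$ has rank at most $L$. A compression makes the same predictions in both languages. The **gain** $G(X)$ is the least $G$ such that, for all $L$, $V$ and corpora, every $(P,Q)$ has a compression with
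$$\mathcal R(P',Q')\le G\,\mathcal R(P,Q).$$

**Distance to a Mahalanobis Norm.** Let $d(X)$ be the least $d$ for which some invertible $T$ satisfies $|Tz|\le\|z\|\le d|Tz|$ for all $z$. This is the Banach–Mazur distance to Euclidean space. We have $d(X^*)=d(X)$, and John's theorem gives $d(X)\le\sqrt K$.

## 3 From Embeddings to Projections

Let $\lambda(X)$ be the least number such that every subspace of $X$ is the range of a projection of norm at most $\lambda(X)$. Orthogonal projections for the best Mahalanobis norm show that $\lambda(X)\le d(X)$.

**Proposition 1.** *For every norm, $G(X)=\lambda(X^*)$.*

*Proof.* See App. A.1. □

The compression in the proof applies one operator of norm at most $G(X)$ to all word vectors. It therefore also controls powers of the distance, and penalties on word vectors measured in the same norm.

## 4 Which Co-Regularizers Share the Euclidean Limitation?

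A norm close to a Mahalanobis norm gains little, since $G(X)\le d(X)$. The next proposition is the converse.

**Proposition 2.** *Let $X$ have dimension $K\ge 2$, and let $\lambda$ denote either $\lambda(X)$ or $G(X)$. Then:*

1. *$d(X)\le C\lambda^2$.*
2. *$d(X)\le C\lambda\log K$.*

*Proof.* See App. A.2. □

The second statement determines the gain of every norm up to a logarithm:
$$c\,d(X)/\log K\le G(X)\le d(X).$$

There is also a version for a fixed number of labels $L\ge2$. A matrix $V$ induces the norm $\min\{\|z\|:V^\top z=y\}$ on label scores $y$. Its dual is the column space of $V$ in $X^*$. Let $d_V$ be its distance to a Mahalanobis norm. Applying Prop. 2 to that column space, and then the proof of Prop. 1, gives a problem with at most $L$ labels whose gain is at least $c\max\{\sqrt{d_V},\,d_V/\log L\}$.

The two bounds suggest that $G(X)$ and $d(X)$ might always have the same order. They do not, and both regimes of Prop. 2 occur.

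**Proposition 3.** *For every sufficiently large $K$ and every $1\le\lambda\le K^{1/5}$, there is a $K$-dimensional space $X$ with*
$$\lambda(X)=G(X^*)\le C\lambda,\qquad d(X)\ge c\,\lambda\min\Big\{\lambda,\frac{\log K}{(\log\log K)^2}\Big\}.$$

*Proof.* See §5 and App. A.3. □

**Relation to Earlier Methods.** We pass from projections to eigenvalues, as in Johnson et al. (1979). The quadratic bound routes an operator through a Euclidean space, following the idea of the infinite-dimensional proofs. Tomczak-Jaegermann (1989) already used Milman's quotient of subspace theorem for this problem. The additional step here is to make the Euclidean part pair to exactly zero with the vectors and functionals that witness $d(X)$, at constant cost (Lemma 5).

The logarithmic bound uses the determinant method of Pisier (1988). Over the complex field it follows quickly from that method. Real projections control only the real parts of eigenvalues, and Lemma 6 supplies the missing step.

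## 5 Nearly Extremal Co-Regularizers

We place long random vectors, called *spikes*, in both the unit ball and its dual. Each spike is spread evenly over $J$ blocks of increasing dimension. All $J$ blocks contribute to the Euclidean distance, but a spike can effectively obstruct a projection in only one. The use of random vectors is in the spirit of Gluskin (1981). We also add sparse combinations of their blocks, in the spirit of Tsirelson-type spaces (see Pisier, 1988).

**Parameters.** Put $\Lambda=\log K$ and $q=\lceil\Lambda^{12}\rceil$. For a small absolute constant $c_0$, set
$$J=\Big\lfloor\min\Big\{\lambda,\frac{c_0\Lambda}{(\log\Lambda)^2}\Big\}\Big\rfloor,\qquad t=\sqrt{\lambda J},\qquad h=\lceil\log_2\sqrt J\,\rceil,\qquad \rho=2^h.$$
Thus $J\le t\le\lambda$ and $\sqrt J\le\rho\le2\sqrt J$. For $1\le j\le J$ and $0\le u\le h$, set
$$n_j=\lceil\sqrt K\rceil\, q^{(h+2)j},\qquad r_{ju}=n_jq^{-u-1},\qquad m=qn_J.$$
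Note that $r_{j+1,h}=qn_j$. For small $c_0$ and large $K$, we have $16\sum_jn_j\le m\le K$.

**Random Vectors.** Fix orthogonal subspaces $H_j\subset\mathbb R^K$ of dimensions $n_j$. For $i\le m$, draw independent centered Gaussian vectors $a_{ij},b_{ij}\in H_j$ with covariance $I/n_j$. Let $A_j$ and $B_j$ be the matrices with these columns. The spikes are
$$a_i=\frac t{\sqrt J}\sum_ja_{ij},\qquad b_i=\frac t{\sqrt J}\sum_jb_{ij}.$$
For an array $z=(z^{ju})$ of vectors in $\mathbb R^m$, define
$$\hat Az=\sum_{j,u}2^uA_jz^{ju},\qquad \hat Bz=\sum_{j,u}2^uB_jz^{ju}.$$

**The Norm.** If $t\le J^2$, let $\mathcal Z$ consist of the arrays with $|z|\le1$ in which each $z^{ju}$ has at most $r_{ju}$ nonzero entries. If $t>J^2$, let $\mathcal Z=\{0\}$. Put
$$\mathcal A=\{\pm a_i:i\le m\}\cup\hat A\mathcal Z,\qquad \mathcal B=\{\pm b_i:i\le m\}\cup\hat B\mathcal Z.$$
Writing $^\circ$ for the polar set, we define $X$ by
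$$B_X=\operatorname{conv}\big(\mathcal A\cup(B_2\cap\mathcal B^\circ)\big).\tag{1}$$

## 6 Conclusions

We identified the gain from extra embedding dimensions with a projection constant, and showed that it equals the distance to a Mahalanobis norm up to a logarithm of the dimension. We also determined the optimal dimension-free exponent in the finite-dimensional complemented subspace theorem, which is 2. For $\log K/(\log\log K)^2<\lambda\le K^{1/5}$, a gap of at most $O((\log\log K)^2)$ remains between our bounds. The results concern the training objective on worst-case corpora, and make no claim about test accuracy.

## A Proofs

### A.1 Proof of Proposition 1

We use the standard dual description of a projection constant.

**Lemma 1.** *Let $\lambda_E$ be the least norm of a projection of $X$ onto $E$. There is a finitely supported random pair $(x,f)\in B_X\times B_{X^*}$ with $\mathbb E f(\Pi x)=\lambda_E$ for every projection $\Pi$ onto $E$.*

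*Proof.* These projections form an affine space at distance $\lambda_E$ from zero. By Hahn–Banach, some functional of norm at most one equals $\lambda_E$ on this affine space. The dual unit ball of the operator norm is the convex hull of the functionals $T\mapsto f(Tx)$ with $(x,f)\in B_X\times B_{X^*}$. □

Let $F\subset X^*$ be the column space of $V$. The transposes of the projections onto $F$ are exactly the projections $T$ of $X$ with kernel $\ker V^\top$. They have rank $L$ and satisfy $V^\top T=V^\top$. Applying $T$ to all word vectors gives a compression, so $G(X)\le\lambda(X^*)$.

Conversely, Lemma 1 applied to $F$ gives vectors $z_1,\dots,z_N\in B_X$ and probabilities $w_n$ such that $\sum_nw_n\|Tz_n\|\ge\lambda_F$ for every such $T$. Form $N$ pairs of one-word sentences, with source vectors $Nw_nz_n$ and target vectors zero. Then $\mathcal R\le1$. Add $K$ source words outside the corpus whose vectors form a basis.

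Let $U=[P;Q]$, so that $UV$ has rank $L$. Any compression $U'$ has the same column space as $UV$. Hence $U'=UVS$ for some $S$ with $SV=I$. Now $T=S^\top V^\top$ is a projection with kernel $\ker V^\top$, so the compression costs at least $\lambda_F$. Every nonzero subspace of $X^*$ arises as such an $F$. □

### A.2 Proof of Proposition 2

By Prop. 1 and $d(X)=d(X^*)$, it suffices to treat $\lambda=\lambda(X)$. Write $d=d(X)$.

**Lemma 2.** *For $x_1,\dots,x_k\in X$ and $f_1,\dots,f_k\in X^*$, the eigenvalues $z$ of the matrix $(f_j(x_i))_{j,i}$ satisfy*
$$\sum_z|\operatorname{Re}z|\le2\lambda\sum_i\|x_i\|\|f_i\|.$$

*Proof.* The operator $u=\sum_if_i(\cdot)x_i$ has the same nonzero eigenvalues. Let $E$ be its real invariant subspace corresponding to the eigenvalues with positive real part. If $\Pi$ projects onto $E$ with norm at most $\lambda$, their sum is
$$\operatorname{tr}(u\Pi)=\sum_if_i(\Pi x_i)\le\lambda\sum_i\|x_i\|\|f_i\|.$$
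Repeat with $-u$. □

**Lemma 3.** *There are $x_i\in X$ and $f_i\in X^*$, $i\le4K$, such that $\sum\|x_i\|^2\le9$, $\sum\|f_i\|^2\le9$, and $(f_j(x_i))$ has trace norm at least $d$.*

*Proof.* Choose coordinates in which $B_X$ and $B_{X^*}$ both have Euclidean circumradius $\sqrt d$. We first recall a classical optimality condition: the convex hulls of
$$\{xx^\top:x\in B_X,\ |x|^2=d\}\quad\text{and}\quad\{ff^\top:f\in B_{X^*},\ |f|^2=d\}$$
contain a common matrix $S$. Indeed, both lie in the hyperplane of matrices with trace $d$. If they were disjoint, some symmetric $H$ would satisfy $x^\top Hx<0<f^\top Hf$ for all these $x,f$. For small $\varepsilon>0$, the inner product $I+\varepsilon H$ and its dual would then reduce both circumradii, contradicting the definition of $d$.

Batson et al. (2012) proved that a sum $S$ of rank-one positive semidefinite $K\times K$ matrices has a nonnegative reweighting $S'$, with at most $4K$ terms, such that $S\preceq S'\preceq9S$. Apply this to both representations of $S$. Taking traces shows that the new weights sum to at most 9 in each.

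Absorb the square roots of the weights into the vectors, and collect them as the columns of matrices $Y$ and $F$. Since $YY^\top\succeq S$ and $FF^\top\succeq S$, there are contractions $D_1,D_2$ with $S^{1/2}=YD_1=FD_2$. Thus $d=\operatorname{tr}(D_2^\top F^\top YD_1)$ is at most the trace norm of $F^\top Y$. □

**Step 1: A Euclidean Part That Avoids Given Vectors.**

**Lemma 4.** *For each $C_0$ there is $c_1>0$ with the following property. Let $W,F$ be subspaces of a normed space, with $\dim W=n$ and $\dim F\le c_1n$. Suppose $W$ has a Euclidean norm with $|w|\le\|w\|\le C_0|w|$. Then $\operatorname{dist}(w,F)\ge|w|/10$ on some subspace of $W$ of dimension $\lfloor n/4\rfloor$.*

*Proof.* Consider the vectors $w\in W$ with $|w|=1$ and $\operatorname{dist}(w,F)<1/10$. Their nearest points in $F$ lie in the ball of radius $C_0+1$, which is covered by $(20C_0+21)^{\dim F}$ balls of radius $1/10$. Hence these vectors are covered by that many Euclidean balls of radius $2/5$, centered at unit vectors.

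A uniformly random subspace of dimension $\lfloor n/4\rfloor$ meets such a ball only if the projection of its center has squared length at least $21/25$. By concentration on the sphere, this has probability at most $e^{-cn}$. A union bound finishes the proof. □

**Lemma 5.** *Let $1\le k\le cK$. Given $x_i\in X$, $f_i\in X^*$ and $g_i,h_i\in\mathbb R^k$ for $i\le k$, there are $\varphi_i\in X^*$ and $y_i\in X$ such that, for all $i,j$,*
$$\|\varphi_i\|\le C|g_i|,\quad\|y_j\|\le C|h_j|,\quad\varphi_i(y_j)=\langle g_i,h_j\rangle,\quad\varphi_i(x_j)=f_i(y_j)=0.$$

*Proof.* The quotient of subspace theorem (Milman, 1985) gives a subspace $Z\subset X$ and a linear map $\pi:Z\to\mathbb R^n$, with $n\ge K/2$, such that $B_2\subset\pi(B_Z)\subset CB_2$.

Put $Z'=Z\cap\bigcap_i\ker f_i$. Apply Lemma 4 in $Z^*$ to $\pi^*(\mathbb R^n)$ and the span of the $f_i|_Z$. The distance to this span is the norm of the restriction to $Z'$. We get $W_1\subset\mathbb R^n$, of dimension $\lfloor n/4\rfloor$, on which $\|(\pi^*g)|_{Z'}\|\ge|g|/10$.

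Let $\pi_1:Z'\to W_1$ be $\pi$ followed by orthogonal projection. It has norm at most $C$. By duality, each $w\in W_1$ has a preimage of norm at most $10|w|$. Thus $\pi_1$ identifies $W_1$, up to constants, with the subspace $Z'/\ker\pi_1$ of $X/\ker\pi_1$.

Apply Lemma 4 in this quotient, with $F$ spanned by the images of the $x_i$. For small $c$, we get a $k$-dimensional $W_2\subset W_1$ on which $\operatorname{dist}(w,F)\ge|w|/C$. Identify $W_2$ with $\mathbb R^k$. By Hahn–Banach, $\langle g_i,\cdot\rangle$ extends from $W_2$ to a functional on the quotient that vanishes on $F$ and has norm at most $C|g_i|$. Let $\varphi_i$ be its pullback to $X$, and let $y_j\in Z'$ be a preimage of $h_j$ of norm at most $10|h_j|$. □

**Step 2: The Quadratic Bound.** By John's theorem we may assume $K$ is large. Cut the matrix of Lemma 3 into a bounded number of $k\times k$ blocks, with $k=\lfloor cK\rfloor$, padding with zeros. Some block $M=(f_j(x_i))_{j,i\le k}$, after relabeling, has trace norm $\sigma\ge cd$.

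The singular value decomposition gives vectors $g_i,h_j\in\mathbb R^k$ with
$$\langle g_i,h_j\rangle=M_{ji}/\sigma,\qquad\sum|g_i|^2=\sum|h_j|^2=1.$$
Take $\varphi_i,y_j$ from Lemma 5, and apply Lemma 2 to the $2k$ pairs $(x_i,\varphi_i)$ and $(y_j,f_j)$. Their matrix is
$$\begin{pmatrix}0&M^\top/\sigma\\ M&0\end{pmatrix}.$$
Its eigenvalues are $\pm s/\sqrt\sigma$, where $s$ ranges over the singular values of $M$. By Cauchy–Schwarz, the sum of the products of norms is at most $C$. Hence $\sqrt\sigma\le C\lambda$, which proves the first statement.

**Step 3: Determinants.** Let $\Gamma$ be the maximum of $|\det(f_j(x_i))_{i,j\le k}|^{1/k}$ over $k\le K$, $x_i\in B_X$ and $f_j\in B_{X^*}$.

**Lemma 6.** $\Gamma\le C\lambda$.

*Proof.* Divide a maximizing $k\times k$ matrix by $\Gamma$, and call the result $M$. Then $|\det M|=1$, and all minors have modulus at most 1. For a diagonal matrix $D$ of independent random signs, put $\chi_D(w)=\det(wI-DM)$. Expanding in principal minors gives, for all $|w|=1$,
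$$|\chi_D(w)|\le2^k,\qquad\mathbb E|\chi_D(w)|^2=\sum_S\det(M_{S,S})^2.\tag{2}$$
In particular, the expectation is positive and does not depend on $w$.

Fix a small absolute $\varepsilon>0$, and suppose $\Gamma>2\lambda/\varepsilon^2$. Fix $D$. By Lemma 2, all but $\varepsilon k$ roots $z$ of $\chi_D$ satisfy $|\operatorname{Re}z|\le\varepsilon$. Jensen's formula and Eq. 2 give $\prod\max\{1,|z|\}\le2^k$. Since $\prod|z|=1$, we get $\sum|\log|z||\le2k\log2$, so at least half of the roots have modulus in $[1/16,16]$.

The roots are closed under conjugation, so $|\chi_D(\mathrm i)|^2=\prod|1+z^2|$. Also,
$$|1+z^2|^2=(1+|z|^2)^2-4(\operatorname{Im}z)^2.$$
At least $k/4$ roots satisfy $|z|\le16$ and $|\operatorname{Im}z|\ge1/20$. Therefore, with $c$ independent of $\varepsilon$,
$$|\chi_D(\mathrm i)|^2\le e^{-ck}\prod(1+|z|^2).\tag{3}$$

Next, average $\log\big(|e^{\mathrm i\theta}-z|^2/(1+|z|^2)\big)$ over $|\theta|\le\varepsilon$. If $|\operatorname{Re}z|\le\varepsilon$, the ratio is always at least $1-3\varepsilon$. For any $z$, the average is at least $-C\log(1/\varepsilon)$, since the ratio is at least a constant times the squared angular distance from $\theta$ to $\arg z$. Consequently,
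$$\max_{|w|=1}|\chi_D(w)|^2\ge e^{-Ck\varepsilon\log(1/\varepsilon)}\prod(1+|z|^2).$$
For small $\varepsilon$, Eq. 3 shows that this is at least $e^{ck/2}|\chi_D(\mathrm i)|^2$.

By Cauchy–Schwarz on the coefficients, the same maximum is at most $k+1$ times the mean of $|\chi_D|^2$ on the unit circle. Averaging over $D$ and using Eq. 2 gives $e^{ck/2}\le k+1$. So $k\le C$, and Hadamard's inequality gives $\Gamma\le\sqrt k\le C\lambda$. □

**Step 4: The Logarithmic Bound.** Let $s_1\ge s_2\ge\cdots$ be the singular values of the matrix in Lemma 3. By Cauchy–Binet, $(s_1\cdots s_l)^2$ is at most the sum of its squared $l\times l$ minors. That sum is at most $\Gamma^{2l}(9^l/l!)^2$, so $s_l\le9e\Gamma/l$. The matrix has rank at most $K$, and hence
$$d\le9e\Gamma(1+\log K)\le C\lambda\log K.\qquad\square$$

### A.3 Proof of Proposition 3

We use the notation of §5. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Contractions are meant in the Euclidean norm.

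**Step 1: Properties of the Random Vectors.**

**Lemma 7.** *With positive probability, the following hold, also with the two families exchanged.*

1. *For $s\le n_j/\Lambda$ and all $s$-sparse $\xi,\eta$,*
$$|A_j\xi|\le C|\xi|,\qquad|\langle A_j\xi,B_j\eta\rangle|\le C\sqrt{s\Lambda/n_j}\,|\xi||\eta|.$$
2. *We have $\frac1m\sum_ia_ia_i^\top\succeq\Sigma:=\frac{t^2}{4J}\bigoplus_jI_{H_j}/n_j$.*
3. *For all $j,k$ and every contraction $U:H_k\to H_j$, there are $y_1,\dots,y_m\in H_j$ with*
$$|y_i|\le C,\qquad\sum_i|y_i|^2\le C\Lambda n_j,\qquad\max_{i,l}|\langle Ua_{ik}-y_i,b_{lj}\rangle|\le C\sqrt{\Lambda/n_k}.$$

*Proof.* For $s\le n$, an $n\times s$ matrix with independent $\mathcal N(0,1/n)$ entries has all singular values within $\sqrt{s/n}+\tau$ of 1, except with probability $2e^{-n\tau^2/2}$ (Davidson and Szarek, 2001). Statement 1 follows by taking $\tau=C\sqrt{s\Lambda/n_j}$ and a union bound over sets of $2s$ columns of $[A_j\ B_j]$. Statement 2 follows from the same estimate after rescaling the blocks, since $m\ge16\sum_jn_j$.

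For statement 3, condition on a matrix $B_j$ whose columns have length at most $C$. Consider the convex set
$$Q=\{y\in H_j:\max_l|\langle y,b_{lj}\rangle|\le C\sqrt{\Lambda/n_k}\}.$$
For fixed $U$, put $\Delta_U=(\sum_i\operatorname{dist}(Ua_{ik},Q)^2)^{1/2}$. This is a 1-Lipschitz function of $A_k$ in the Frobenius norm. A union bound over $m^2$ Gaussian variables shows that it vanishes with probability at least $1/2$. Gaussian concentration gives $\Pr(\Delta_U>\tau)\le e^{-n_k\tau^2/2}$.

The contractions have a $1/m$-net in operator norm of size at most $(3m)^{n_jn_k}$. Taking $\tau^2=C\Lambda n_j$ handles the whole net. Passing to an arbitrary $U$ changes $\Delta_U$ by at most $\|A_k\|_{\mathrm F}/m\le C$. Let $y_i$ be $Ua_{ik}$ minus its nearest point in $Q$. Since $0\in Q$, we have $|y_i|\le|a_{ik}|\le C$.

The total failure probability tends to zero as $K\to\infty$. □

Fix such a realization. The next lemma shows that a spike whose index is spread over many more than $n_j$ values cannot be aligned with the other family in block $j$.

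**Lemma 8.** *Let $\xi,\eta$ be arbitrarily dependent random vectors in the Euclidean unit ball of $\mathbb R^m$. Suppose that:*

- *$\eta$ is 1-sparse, with $\Pr(\eta_l\ne0)\le2/(qn_j)$ for all $l$;*
- *$\xi$ is $r$-sparse with $r\le n_k/q$, and either $r=1$ or $\mathbb E\xi_i^2\le2/(qr)$ for all $i$.*

*Then every contraction $U:H_k\to H_j$ satisfies $|\mathbb E\langle UA_k\xi,B_j\eta\rangle|\le C\Lambda/\sqrt q$. The same holds with the families exchanged.*

*Proof.* Take $y_i$ from Lemma 7. Replacing each $Ua_{ik}$ by $y_i$ changes the inner product by at most $C\sqrt{r\Lambda/n_k}\le C\sqrt{\Lambda/q}$.

Write $B_j^\top y_i=\alpha_i+\beta_i$, where $\beta_i$ contains the $\lfloor n_j/\Lambda\rfloor$ entries of largest modulus. Statement 1 of Lemma 7 gives $|\beta_i|\le C|y_i|$, and hence $\|\alpha_i\|_\infty\le C|y_i|\sqrt{\Lambda/n_j}$.

The $\beta_i$ contribute at most
$$\Big(\mathbb E\sum_i\langle\beta_i,\eta\rangle^2\Big)^{1/2}\le\Big(\frac2{qn_j}\sum_i|\beta_i|^2\Big)^{1/2}\le C\sqrt{\Lambda/q}.$$
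The $\alpha_i$ contribute at most $C\sqrt{\Lambda/n_j}\;\mathbb E\sum_i|\xi_i||y_i|$. If $r=1$, the expectation is at most $C$, and we use $n_j\ge q$. Otherwise it is at most
$$\Big(r\sum_i\mathbb E\xi_i^2\,|y_i|^2\Big)^{1/2}\le C\sqrt{\Lambda n_j/q}.\qquad\square$$

**Step 2: The Distance Is Large.** Call $\xi=(\xi^1,\dots,\xi^J)$ *admissible* if each $\xi^j$ is $(2n_j/q)$-sparse. Write $A\xi=\sum_jA_j\xi^j$, and similarly for $B$. For admissible arrays, Lemma 7 gives
$$|A\xi|,|B\xi|\le C|\xi|,\qquad|\langle A\xi,B\eta\rangle|\le\delta|\xi||\eta|,\qquad\delta=C\sqrt{\Lambda/q}.\tag{4}$$
Since $J\le\Lambda$, we have $16J^4\delta\le1$ for large $K$.

A spike has an admissible coefficient array of length $t$. If every $z^{ju}$ is $r_{ju}$-sparse, then $\hat Az$ has one of length at most $2\rho|z|$.

It follows that $|\langle a,b\rangle|\le1$ on $\mathcal A\times\mathcal B$. For two spikes, Lemma 7 with $s=1$ gives the bound $Ct^2\sqrt{\Lambda/n_1}\le C\lambda\Lambda^{3/2}K^{-1/4}\le1$. Other nonzero pairs occur only if $t\le J^2$, and then Eq. 4 suffices.

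Taking polars in Eq. 1, we obtain
$$B_{X^*}=\mathcal A^\circ\cap\operatorname{conv}(B_2\cup\mathcal B)\supset\mathcal B.\tag{5}$$
Suppose $|Tx|\le\|x\|\le d|Tx|$ for all $x$. Then $|Ta_i|\le1$ and $|T^{-\top}b_i|\le d$. By statement 2 of Lemma 7,
$$\lambda J/4=\operatorname{tr}\Sigma\le\|T\Sigma^{1/2}\|_{\mathrm F}\,\|T^{-\top}\Sigma^{1/2}\|_{\mathrm F}\le d.$$
This is the required lower bound on $d(X)$.

**Step 3: An Inner Product Adapted to a Subspace.** Fix $E\subset X$, and take $(x,f)$ from Lemma 1. It remains to find one projection $\Pi$ onto $E$ with $\mathbb E\langle\Pi x,f\rangle\le C\lambda$.

We may expand convex combinations independently in the two arguments without changing these expectations. We can therefore assume
$$x=e+a,\quad f=e'+b,\qquad a\in\mathcal A,\quad b\in\mathcal B,\quad e\in B_2\cap2\mathcal B^\circ,\quad e'\in B_2\cap2\mathcal A^\circ.$$
For $x$ this follows from Eq. 1. For $f$, Eq. 5 gives $f=e'+\bar b$ with $e'\in B_2$ and $\bar b\in\operatorname{conv}\mathcal B$. Both $f$ and $\bar b$ lie in $\mathcal A^\circ$, so $e'\in2\mathcal A^\circ$.

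Fix a representation of each value of $a$ and $b$. A spike assigns weight 1 to its index. A vector $\hat Az$ or $\hat Bz$ assigns weight $\sum_{j,u}(z_i^{ju})^2$ to each index $i$. Let $w_i$ be the expected total weight that $a$ and $b$ assign to $i$. Since $\sum w_i\le2$, we may relabel the indices so that
$$w_i\le2/i.\tag{6}$$

Let $Z$ be the linear space of arrays in which $z^{ju}$ is supported on $\{1,\dots,r_{ju}\}$. Define
$$\nu(v)=\max_{z\in Z,\,|z|\le1}\langle v,\hat Bz\rangle,\qquad p(y)^2=\min_{y=v+\hat Az,\ z\in Z}\big(|v|^2+\nu(v)^2+|z|^2\big).$$
Since $\nu^2$ is a nonnegative quadratic form, $p$ is a quotient of a Hilbert norm, and so is itself a Hilbert norm. Define $\nu'$ and $p'$ by exchanging the families.

By Eq. 4, for $z,z'\in Z$,
$$|\langle v+\hat Az,v'+\hat Bz'\rangle|\le|v||v'|+\nu(v)|z'|+|z|\nu'(v')+|z||z'|.$$
Hence $|\langle y,y'\rangle|\le2p(y)p'(y')$. For admissible $\xi$ and $z\in Z$, Eq. 4 and the definition also give
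$$p(v)\le C\rho|v|,\qquad p(A\xi)\le C|\xi|,\qquad p(\hat Az)\le|z|.\tag{7}$$
The analogous bounds hold for $p'$.

Let $\Pi$ be the $p$-orthogonal projection onto $E$. Then
$$|\langle\Pi y,y'\rangle|\le2p(y)p'(y')\le CJ|y||y'|.\tag{8}$$

**Step 4: Splitting the Vectors.** Put $\kappa=1$ if $t\le J^2$, and $\kappa=\rho$ otherwise. Then $p(e)\le C\kappa$. In the first case this holds because $e\in2\mathcal B^\circ$ implies $\nu(e)\le2$. In the second case it follows from Eq. 7.

We split $x=x_0+x_1+x_2$, always placing $e$ in $x_0$, so that
$$p(x_0)\le C\kappa,\qquad p(x_1)\le Ct/\sqrt J,\qquad p(x_2)\le Ct.\tag{9}$$

*Suppose $a=\pm a_i$.* Place its blocks with $qn_j<i$ in $x_2$, and its other blocks in $x_1$. The bound on $x_2$ follows from Eq. 7. The blocks with $i\le r_{jh}$ sum to $\hat Az$ for some $z\in Z$ with $|z|\le t/\rho$, using the layer $u=h$. Since $r_{j+1,h}=qn_j$, at most one block remains, and its coefficient has modulus $t/\sqrt J$. This proves Eq. 9.

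*Suppose $a=\hat Az$.* Set $x_2=0$, and distribute the terms as follows.

- Place the layer $u=0$ in $x_0$. It has $p$-norm at most $C$.
- For $u\ge1$, place the entries of $z^{ju}$ with $i\le r_{j,u-1}$ in $x_0$. Doubling them and moving them to layer $u-1$ gives an element of $Z$ of length at most 2 with the same image.
- Place the remaining entries in $x_1$. By Eq. 7, $p(x_1)\le C\rho\le Ct/\sqrt J$.

The entries in the last group have $i>qr_{ju}$. By Eq. 6, each has expected square at most $2/(qr_{ju})$.

Split $f=f_0+f_1+f_2$ in the same way, using $p'$.

**Step 5: The Projection Bound.** The definitions give $\kappa\le2t/\sqrt J$ and $t\kappa\le2t^2/J=2\lambda$. By Eqs. 8–9, each of
$$\langle\Pi(x_0+x_1),f_0+f_1\rangle,\qquad\langle\Pi x_0,f_2\rangle,\qquad\langle\Pi x_2,f_0\rangle$$
has modulus at most $C\lambda$. The remaining terms are $\langle\Pi(x_1+x_2),f_2\rangle$ and $\langle\Pi x_2,f_1\rangle$.

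Expand the first into blocks and layers, taking a coefficient vector to be zero when its case does not occur. There are at most $CJ^3$ terms of the form $\gamma\langle\Pi A_k\xi,B_j\eta\rangle$, with deterministic $\gamma\le2t^2$.

In each term, $\eta$ is 1-sparse and supported on indices above $qn_j$. The vector $\xi$ is either 1-sparse or consists of the remaining entries of some $z^{ku}$ from Step 4. By Eq. 6, the hypotheses of Lemma 8 hold. By Eq. 8, every block of $\Pi$ has Euclidean operator norm at most $CJ$. Therefore
$$|\mathbb E\langle\Pi(x_1+x_2),f_2\rangle|\le CJ^4t^2\Lambda/\sqrt q\le Ct^2/J=C\lambda,$$
where we used $J\le\Lambda$ and $q\ge\Lambda^{12}$. The same argument, with $\Pi^\top$ and the families exchanged, bounds $|\mathbb E\langle\Pi x_2,f_1\rangle|$ by $C\lambda$.

Thus $\lambda_E=\mathbb E\langle\Pi x,f\rangle\le C\lambda$ for every subspace $E$. □
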